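# A Short Proof of the Stability Boundary for the Tuned Heavy-ball Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives an elementary proof of the stability boundary that Badithela and Seiler identified for the Heavy-ball algorithm. The objective is $m$-strongly convex with $L$-Lipschitz gradient, the algorithm is tuned for the quadratics in this class, and the two initial iterates are arbitrary. In every dimension, the algorithm converges globally on the whole class if and only if $L/m<9+4\sqrt5$. Convergence follows from one inequality between consecutive iterates and one completed square. Non-convergence follows from the scalar cycle $2\to1/r\to r\to2$, where $r$ is the rate on quadratics. The same square shows that the linear matrix inequality (LMI) of the weighted off-by-1 integral quadratic constraint (IQC) certifies convergence exactly below this boundary. Every step can be checked by hand.**

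## I. INTRODUCTION

This paper concerns the Heavy-ball algorithm of Polyak [1] on $m$-strongly convex functions with $L$-Lipschitz gradients. We use the parameters that are optimal for quadratics. The question is for which condition ratios $\kappa:=L/m$ this tuning converges on the whole class, from every pair of initial iterates.

Lessard, Recht and Packard [2] studied the question with IQCs. Their numerical LMI solutions certify convergence up to $\kappa\approx18$, and they found a limit cycle at $\kappa=25$. Badithela and Seiler [3] identified the exact boundary
$$\kappa_S:=9+4\sqrt5\approx17.94 .$$
(It is misprinted as $9+5\sqrt{14}$ in several places in [3].) They inferred the form of an LMI solution for $\kappa\ge\kappa_S$ from numerical data and obtained its constants from a Riccati equation with a symbolic solver. They also constructed a cycle at $\kappa=\kappa_S$. For $\kappa<\kappa_S$ they rely on the numerical solutions.

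Pasechnyuk-Vilensky and Takáč [4, Theorem 2.2 and Corollary 3.5] recently proved the boundary on both sides. Their upper bounds use frequency-domain certificates, together with general lemmas that convert a certificate into an estimate on trajectories. Their counterexamples use an extension theorem for convex functions. That theory also gives the exact worst-case rate and counterexamples with zero initial momentum, which we do not pursue.

Our contribution is a direct proof of the boundary. It uses no Riccati equation, frequency-domain argument, extension theorem or computer algebra. A three-term Lyapunov function gives linear convergence for every $\kappa<\kappa_S$ (Section III-A). A three-line substitution verifies a cycle for every $\kappa\ge\kappa_S$ (Section III-B). These two steps prove the boundary. The LMI statements of [3] then follow from the same identity (Section III-C).

The analysis builds on several earlier ideas. Lemma 1 is the interpolation inequality of Taylor, Hendrickx and Glineur [5], in the trapezoidal form that also appears in [6]. We include its short proof. That it suffices to compare consecutive iterates is the finding of [2], [3]. Lyapunov functions made of objective values and quadratic terms appear in [7], [8]. Liu et al. [9] use such a function, with a trapezoidal error term, for a local analysis of Heavy-ball. Piecewise linear gradients produce the cycles of [2], [3], [7], and cycles for general tunings are constructed in [10], [11]. What we add is the identity (10), the resulting Lyapunov function (8), and the closed form of the cycle.

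## II. BACKGROUND

### A. Heavy-ball Algorithm

Fix $0<m<L$ and $n\ge1$. Let $S(m,L)$ be the class of differentiable, $m$-strongly convex functions $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. Such a function satisfies, for all $x,z$,
$$\tfrac m2\|z-x\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\tfrac L2\|z-x\|^2. \tag{1}$$
Except in Section III-B, we translate so that the minimizer is $x^*=0$ and $f(0)=0$. Setting $x=0$ in (1), and minimizing the two bounds on $f(z)$ over $z$, gives
$$f(x)\ge\frac m2\|x\|^2,\qquad \frac{\|\nabla f(x)\|^2}{2L}\le f(x)\le\frac{\|\nabla f(x)\|^2}{2m}. \tag{2}$$

The tuned Heavy-ball algorithm starts from any $x_{-1},x_0$ and iterates
$$x_{k+1}=x_k-\alpha_0\nabla f(x_k)+r^2(x_k-x_{k-1}), \tag{3}$$
where
$$\alpha_0:=\frac4{(\sqrt L+\sqrt m)^2},\qquad r:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in(0,1).$$
Define
$$s:=\frac1r+r,\qquad t:=\frac1r-r=\frac{4\sqrt\kappa}{\kappa-1}.$$
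Then $s^2=t^2+4$ and $(\kappa-1)(t-1)=5-(\sqrt\kappa-2)^2$. Since $\kappa_S=(2+\sqrt5)^2$,
$$t-1\ \text{ has the same sign as }\ \kappa_S-\kappa. \tag{4}$$

Multiplying $f$, $m$ and $L$ by a common positive constant does not change the iterates. We therefore assume $L-m=4$. This gives
$$\alpha_0=r,\qquad m=\frac{(1-r)^2}{r}=s-2,\qquad L=\frac{(1+r)^2}{r}=s+2 .$$
In terms of the steps $d_k:=x_k-x_{k-1}$, the update (3) becomes
$$\nabla f(x_k)=rd_k-d_{k+1}/r. \tag{5}$$

### B. A Two-point Inequality

*Lemma 1 ([5]):* Let $f\in S(s-2,s+2)$ and $x,y\in\mathbb R^n$. Put $v:=y-x$ and $e:=sv-\nabla f(y)+\nabla f(x)$. Then
$$8\big(f(y)-f(x)\big)\le4\langle\nabla f(x)+\nabla f(y),v\rangle+4\|v\|^2-\|e\|^2. \tag{6}$$

*Proof:* Let $z:=(x+y)/2-e/4$. Use (1) to bound $f(z)$ above from $x$ and below from $y$. Comparing the two bounds gives
$$\begin{aligned}
f(y)-f(x)&\le\langle\nabla f(x),\tfrac v2-\tfrac e4\rangle+\langle\nabla f(y),\tfrac v2+\tfrac e4\rangle+\tfrac{s+2}2\|\tfrac v2-\tfrac e4\|^2-\tfrac{s-2}2\|\tfrac v2+\tfrac e4\|^2\\
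&=\tfrac12\langle\nabla f(x)+\nabla f(y),v\rangle+\tfrac12\|v\|^2-\tfrac18\|e\|^2 .\qquad\blacksquare
\end{aligned}$$

### C. LMI Condition

This subsection is needed only in Section III-C. As in [3], take $n=1$. Replace $\nabla f(x_k)$ in (3) by a free input $u_k$, and write
$$p_k:=Lx_k-u_k,\qquad q_k:=u_k-mx_k .$$
The algorithm and the weighted off-by-1 filter have the joint state $\hat x_k:=(x_k,x_{k-1},-p_{k-1})$. The LMI of [2], [3] with rate $\rho>0$ and weight $h$ asks for a positive definite matrix $P$ such that
$$\hat x_{k+1}^TP\hat x_{k+1}-\rho^2\hat x_k^TP\hat x_k+2q_k(p_k-hp_{k-1})\le0 \tag{7}$$
for all $(\hat x_k,u_k)\in\mathbb R^4$. The normalization $L-m=4$ only rescales $u,p,q$, so it does not affect feasibility. We say that the LMI *certifies convergence* if it is feasible for some $\rho<1$ and $h\in[0,\rho^2]$.

## III. RESULTS

*Theorem 1:* Let $0<m<L$ and $n\ge1$, and consider the tuned algorithm (3).

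(a) If $\kappa<\kappa_S$, there are constants $C$ and $\rho<1$, depending only on $\kappa$, such that
$$\|x_k-x^*\|\le C\rho^k\big(\|x_0-x^*\|+\|x_{-1}-x^*\|\big)$$
for all $f\in S(m,L)$, all initial pairs and all $k\ge0$. If $\kappa=\kappa_S$, the same bound holds with $\rho=1$.

(b) If $\kappa\ge\kappa_S$, there are $f\in S(m,L)$ and an initial pair for which the iterates cycle through three distinct points.

Hence the algorithm is globally convergent on $S(m,L)$ if and only if $\kappa<9+4\sqrt5$.

### A. Convergence Below the Boundary

*Proof of Theorem 1(a):* By (4), $t\ge1$. For $k\ge0$ define
$$V_k:=8f(x_k)+4r\langle d_{k+1},d_k\rangle+\frac tr\|d_{k+1}+rd_k\|^2. \tag{8}$$
Fix $k\ge1$ and write $(a,b,c):=(d_{k+1},d_k,d_{k-1})$. Apply Lemma 1 with $x=x_{k-1}$ and $y=x_k$. By (5), the two gradients sum to $-a/r-tb+rc$, and $e=a/r+rc$. Substituting (6) in $V_k-V_{k-1}$ gives
$$V_k-V_{k-1}\le-4(t-1)\|b\|^2-\Big[\|a/r+rc\|^2+4t\langle a,b\rangle-\frac tr\|a+rb\|^2+\frac tr\|b+rc\|^2\Big]. \tag{9}$$
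The bracket is a perfect square:
$$\|a/r+rc\|^2+4t\langle a,b\rangle-\frac tr\|a+rb\|^2+\frac tr\|b+rc\|^2=\|a+tb+c\|^2. \tag{10}$$
Indeed, on the left the coefficients of $\|a\|^2$, $\|b\|^2$, $\|c\|^2$ are $r^{-2}-t/r=1$, $t/r-tr=t^2$ and $r^2+tr=1$. Those of $\langle a,b\rangle$, $\langle b,c\rangle$, $\langle a,c\rangle$ are $2t$, $2t$ and $2$. Therefore
$$\boxed{\,V_k-V_{k-1}\le-4(t-1)\|d_k\|^2-\|d_{k+1}+td_k+d_{k-1}\|^2\,} \tag{11}$$
and $V_k$ is non-increasing.

Next we bound $V_k$ from below. By (5),
$$4\langle d_{k+1},d_k\rangle=\|rd_k+d_{k+1}/r\|^2-\|\nabla f(x_k)\|^2. \tag{12}$$
Since $rL=(1+r)^2<4$, it follows from (2) that
$$V_k\ge(8-2rL)f(x_k)\ge(4-rL)\,m\|x_k\|^2\ge0. \tag{13}$$
For $t>1$ this already proves convergence: summing (11) gives $d_k\to0$, so $\nabla f(x_k)\to0$ by (5), and $x_k\to0$ by (2).

For the rate, (2) and (5) give $V_k\le K(\|d_k\|^2+\|d_{k+1}\|^2)$, with $K>0$ depending only on $\kappa$. Put $\gamma:=4(t-1)/K$. Two applications of (11) yield
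$$V_{k-1}-V_{k+1}\ge\gamma V_k\ge\gamma V_{k+1}.$$
Hence $V_k\le(1+\gamma)^{-\lfloor k/2\rfloor}V_0$. Also $V_0\le K(\|d_0\|^2+\|d_1\|^2)$ and $\|d_1\|\le r^2\|d_0\|+rL\|x_0\|$. With (13), this proves (a) for $\rho:=(1+\gamma)^{-1/4}$. ■

### B. Construction of the Cycle

*Proof of Theorem 1(b):* By (4), $t\le1$. It is enough to treat $n=1$. Any further coordinates can be given a quadratic objective of curvature $m$ and started at zero. Define $f$ by
$$f'(x):=\min\{\,Lx-2s-1,\ \ mx+6-s^2\,\}. \tag{14}$$
This derivative is continuous and piecewise linear with slopes $L$ and $m$, so $f\in S(m,L)$.

The first entry in (14) minus the second is the increasing function $4x+s^2-2s-7$. At $x=2$ it equals $(s-1)^2\ge0$. At $x=1/r=(s+t)/2$ it equals $(t-1)(t+3)\le0$. Thus the second entry applies at $2$, and the first applies at $1/r$ and at $r<1/r$.

The update (5) can be written as $sx_k-f'(x_k)=x_{k+1}/r+rx_{k-1}$. It holds in each row below:

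| $(x_{k-1},x_k,x_{k+1})$ | $sx_k-f'(x_k)$ | $x_{k+1}/r+rx_{k-1}$ |
|---|---|---|
| $(r,\ 2,\ 1/r)$ | $s^2-2$ | $1/r^2+r^2$ |
| $(2,\ 1/r,\ r)$ | $2s+1-2/r$ | $1+2r$ |
| $(1/r,\ r,\ 2)$ | $2s+1-2r$ | $2/r+1$ |

So the iterates started from $(x_{-1},x_0)=(r,2)$ run through $2,\,1/r,\,r$ forever. These points are distinct because $r<1<1/r=t+r<2$. ■

This completes the proof of Theorem 1. At $\kappa=\kappa_S$ the cycle is that of [3], up to an affine change of variable.

### C. Tightness of the LMI Condition

We now recover the LMI statements of [3]. Let $\varphi:=(1+\sqrt5)/2$. At $\kappa=\kappa_S$ we have $t=1$ and $r=1/\varphi$, so $\varphi$ is the constant denoted $\rho_\infty$ in [3].

*Theorem 2:* Consider the LMI (7) for the tuned algorithm.

(a) It certifies convergence if and only if $\kappa<\kappa_S$.

(b) For $\kappa\ge\kappa_S$ it is feasible with $\rho=h=\varphi r$.

*Proof:* Take $x_{k-2},\dots,x_{k+1}$ as free variables and set $u_j=rd_j-d_{j+1}/r$ for $j=k-1,k$. Then
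$$p_j=x_{j+1}/r+2x_j+rx_{j-1},\qquad q_j=4x_j-p_j. \tag{15}$$
These four variables are linear coordinates for $(\hat x_k,u_k)$. Choosing $P$ amounts to choosing a positive definite form $W_j=W(x_{j+1},x_j,x_{j-1})$, and (7) reads
$$W_k-\rho^2W_{k-1}+2q_k(p_k-hp_{k-1})\le0. \tag{16}$$

Define $U_k$ by (8), with $8f(x_k)$ replaced by
$$E_k:=4mx_k^2+q_k^2=(mp_k^2+4u_k^2)/L .$$
By (12), with $u_k$ in place of the gradient,
$$U_k\ge\frac mLp_k^2+\Big(\frac4L-r\Big)u_k^2+r\,(rd_k+d_{k+1}/r)^2 .$$
The coefficients are positive, and the three squares vanish together only if $x_k=d_k=d_{k+1}=0$. So $U$ is positive definite. Moreover,
$$E_k-E_{k-1}+2q_k(p_k-p_{k-1})=4(u_k+u_{k-1})d_k+4d_k^2-(sd_k-u_k+u_{k-1})^2. \tag{17}$$
To check this, put $\delta:=q_k-q_{k-1}$, so that $p_k-p_{k-1}=4d_k-\delta$. Both sides then equal $4(u_k+u_{k-1})d_k+4\delta d_k-\delta^2$.

The right side of (17) is the right side of (6). The computation (9)–(11) therefore applies with equality:
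$$U_k-U_{k-1}+2q_k(p_k-p_{k-1})=-4(t-1)d_k^2-(d_{k+1}+td_k+d_{k-1})^2. \tag{18}$$

*Part (a).* Suppose $t>1$. Take $W_k:=U_k+2(t-1)d_k^2$ and $\rho^2=h=1-\theta$. By (18), the left side of (16) is
$$-2(t-1)(d_k^2+d_{k-1}^2)-(d_{k+1}+td_k+d_{k-1})^2+\theta\,(W_{k-1}+2q_kp_{k-1}).$$
At $\theta=0$ this form is negative except on the line where all four $x_j$ are equal. On that line the coefficient of $\theta$ is $-mLx_k^2$. By compactness of the unit sphere, the form is negative definite for small $\theta>0$.

Conversely, suppose $t\le1$ and (16) holds with $\rho<1$ and $0\le h\le\rho^2$. Translate the example of Section III-B so that $x^*=0$, and sum (16) over one period:
$$(1-\rho^2)\sum W_k+2(1-h)\sum q_kp_k+2h\sum q_k(p_k-p_{k-1})\le0 .$$
The first term is positive. The second is non-negative because $f'(0)=0$ and the slopes of $f'$ lie in $[m,L]$. The third is non-negative by (6) and (17), since the differences of $f$ and $E$ cancel over a period. This is a contradiction.

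*Part (b).* Let $U^S$ be the form $U$ at $\kappa=\kappa_S$. By (18), it solves (16) there with $\rho=h=1$. For any $\kappa\ge\kappa_S$, put $\rho=h=\varphi r$ and $x_j=\rho^jy_j$. By (15), $\rho^{-j}p_j$ and $\rho^{-j}q_j$ are the corresponding quantities for the sequence $y$ with $r$ replaced by $1/\varphi$. Choose $W(a,b,c):=U^S(a/\rho,b,\rho c)$. Then (16) is $\rho^{2k}$ times the inequality for $y$ at $\kappa_S$. ■

*Remark:* For $\kappa>\kappa_S$, Theorem 2(b) is a statement about the LMI only. In [3], $\varphi r>1$ is also read as a bound on the growth of the iterates. That reading uses the IQC
$$\sum_{k=0}^N\rho^{-2k}q_k(p_k-hp_{k-1})\ge0,\qquad p_{-1}:=0,$$
with $h>1$, where it fails. For example, let $f'(0)=0$, with slope $m$ below $1$ and slope $L$ above $1$. The inputs $x_0=1$, $x_1=2$ give the sum $16\rho^{-2}(1-h)<0$.

In several variables the growth bound itself is false for large $\kappa$. By [4, Theorem 2.3], the worst-case rate over all dimensions tends to $1.71298\ldots>\varphi$ as $\kappa\to\infty$. We do not decide whether the bound holds for scalar functions. The stability boundary does not depend on it.

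## IV. CONCLUSIONS

We gave a self-contained proof that the Heavy-ball algorithm, tuned for quadratics, converges on $S(m,L)$ from all initial pairs exactly when $L/m<9+4\sqrt5$. One quantity, $t-1=1/r-r-1$, decides both directions. When it is positive, the Lyapunov function (8) decays geometrically. Otherwise the points $2,\,1/r,\,r$ form a cycle for the objective (14). The identity behind the Lyapunov function also shows that the weighted off-by-1 LMI finds this boundary exactly. It would be interesting to know whether equally short identities exist for other tunings.
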